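# Resolution Decision Procedures and Finite Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Resolution decides the guarded fragment, and this success has been linked to the tree-like model property. We ask which properties of models can guarantee that resolution terminates. Our calculus is ordered resolution with selection, subsumption and tautology deletion, with equality given by axioms. The input may first be replaced by any finite satisfiable clause set that entails it, over any larger signature.

Our main theorem concerns clause sets that entail the equality axioms and a variable-erasing identity $\pi(x,y)\approx x$, as the axioms of groups, rings, lattices and pairs do. For such a set, resolution can be made to terminate without a refutation, under some well-founded stable ordering, if and only if the set has a finite model. Consequently, a condition on the models of a sentence guarantees termination only if it implies finite satisfiability.

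For variable-respecting orderings, which include the Knuth–Bendix and lexicographic path orders, we rule out termination on three further inputs. They are equality-free tuple-generating dependencies whose chase on a fixed database has finite pathwidth, an unbounded strict order, and two guarded dependencies with a key.

## 1 Introduction

### 1.1 Motivation

There are two standard explanations for the decidability of the guarded fragment (GF) of Andréka et al. (1998).

- Every satisfiable guarded sentence has a tree-like model (Grädel, 1999).
- With a suitable ordering and selection function, resolution derives only finitely many clauses from it (de Nivelle, 1998; Ganzinger and de Nivelle, 1999).

Kappelmann (2019) brought the two together for guarded tuple-generating dependencies (TGDs). He derived resolution calculi from the tree shape of the chase and recovered the known selection strategy in this way. He also suggested that the method should extend, like the tree-like model property, to other logics and to equality.

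This raises two questions. Does a tree-like model guarantee that resolution can be made to terminate? If not, which property of models does?

A negative answer must account for the freedom available when designing a decision procedure. One chooses an ordering and a selection function, introduces definitions, splits clauses and adds lemmas. The divergence of any particular strategy therefore shows little. We allow all of these choices at once. A *saturation* of a clause set $N$ is any finite clause set that entails $N$, omits the empty clause, and is closed under ordered resolution with selection, up to tautologies and subsumption.

### 1.2 Contributions

Our main result is an exact characterisation (Theorem 4.7).

> Let $N$ be a finite clause set that entails the equality axioms and an identity $\pi(x,y)\approx x$, where the variables of $\pi$ are exactly $x$ and $y$. Then $N$ has a saturation under some well-founded stable ordering if and only if $N$ has a finite model.

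Every sentence is logically equivalent to one whose clause form satisfies this hypothesis. The answer to the second question is thus finite satisfiability (Corollary 5.1). For example, resolution with equality axioms can certify that a word is non-trivial in a finitely presented group exactly when the word survives in a finite quotient.

For variable-respecting orderings, we prove more.

- There is an equality-free instance of atomic query answering under TGDs whose chase has finite pathwidth and which has no saturation (Theorem 3.3). So even a tree-like chase is not enough.
- The TGDs describing an unbounded strict order have no saturation (Theorem 3.4).
- If a clause set entails the equality axioms and has a saturation, then each term $g(x)\ne x$ has finitely many fixed points in some model (Theorem 3.5). This excludes a simple set of guarded TGDs with one key.

These results concern the calculus of Section 2.2. They do not cover built-in equality, constrained clauses, unstable orderings, redundancy tests that introduce new atoms, or preprocessing whose output does not entail its input.

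### 1.3 Outline

Section 2 fixes the problem and introduces our main tool, a model construction that works on arbitrary finite sets of atoms. We apply it first to variable-respecting orderings in Section 3 and then to general orderings in Section 4. Section 5 compares the results with GF resolution and superposition. Section 6 discusses related work and open questions.

## 2 Preliminaries

We first recall the calculus and state the problem. We then derive the one property of saturated sets on which all our proofs rest.

### 2.1 First-Order Logic

Signatures are finite and contain a constant $0$. We view terms and atoms as trees, with variables and constants of depth $0$. A *$k$-subterm* of an atom is a subterm with an occurrence at distance at most $k$ from the root. A *context* is a term $g(x)\neq x$ whose set of variables is $\{x\}$, and $g^i$ is its $i$-th iterate. A *clause* is a finite multiset of literals.

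The symbol $\approx$ is an ordinary predicate. The *equality axioms* of a clause set say that $\approx$ is a congruence for its symbols. We identify a model of these axioms with its quotient by $\approx$.

The *clause form* $\mathrm{cl}(\varphi)$ of a sentence is obtained by Skolemisation and conversion to conjunctive normal form. Each Skolem function takes all universal variables in whose scope it lies. The equality axioms are added if $\approx$ occurs.

A *TGD* is a sentence $\forall\vec x\,(\beta\to\exists\vec y\,\eta)$, where $\beta$ and $\eta$ are conjunctions of function-free atoms. It is *guarded* if some atom of $\beta$ contains all of $\vec x$. The clause form of the problem whether a database $\mathcal D$ and dependencies $\Sigma$ entail a fact $G$ is $\mathrm{cl}(\mathcal D\land\Sigma\land\neg G)$.

We use Herbrand's Theorem in two forms.

**Theorem 2.1 (Herbrand).**

(a) A clause set is satisfiable if, for every finite set $B$ of ground terms, its instances with variables replaced by members of $B$ are propositionally satisfiable.

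(b) If a clause set $S$ entails a clause $C$, then $C$ follows propositionally from finitely many instances of $S$ that contain only variables of $C$.

### 2.2 Resolution

An *ordering* is a well-founded strict partial order $\succ$ on atoms that is *stable*: $A\succ A'$ implies $A\theta\succ A'\theta$. It *respects variables* if $A\succ A'$ implies $\mathrm{vars}(A')\subseteq\mathrm{vars}(A)$. The usual Knuth–Bendix and lexicographic path orders, applied to atoms as terms, respect variables. Orderings that compare predicate symbols first need not. Literals are compared by their atoms, with $\neg A\succ A$.

A *selection function* marks a possibly empty set of negative literals in each clause. Following Bachmair and Ganzinger (2001), we use two rules. The first is *resolution*:

$$\frac{C_1\lor A_1\quad\cdots\quad C_n\lor A_n\qquad \neg B_1\lor\dots\lor\neg B_n\lor D}{(C_1\lor\dots\lor C_n\lor D)\sigma}$$

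Here $\sigma$ is a most general simultaneous unifier of the pairs $A_i,B_i$, and two conditions must hold.

1. Nothing is selected in $C_i\lor A_i$, and no literal of $C_i\sigma$ is $\succeq A_i\sigma$.
2. Either the $\neg B_i$ are exactly the selected literals of the last premise, or nothing is selected there, $n=1$, and no literal of $D\sigma$ is $\succ\neg B_1\sigma$.

The second rule is *factoring*. It derives $(C\lor A)\sigma$ from $C\lor A\lor A'$ if nothing is selected, $\sigma$ is a most general unifier of $A$ and $A'$, and no literal of $C\sigma$ is $\succ A\sigma$.

### 2.3 Problem Statement: Finite Saturations

**Definition 2.2 (Saturation).** A clause set $S$ is *saturated*, for a given ordering and selection function, if it omits the empty clause and every conclusion of an inference from $S$ is a tautology or contains an instance of a clause of $S$ as a sub-multiset. A *saturation of $N$* is a finite saturated set $S$, over any larger signature, with $S\models N$.

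Suppose that a derivation performs all inferences among its retained clauses, deletes only tautologies and subsumed clauses, and stops without a refutation. Then it ends with a saturation of its input. Condensation, subsumption resolution and splitting are also covered, since each replaces a clause by one that subsumes it.

**Example 2.3.** Take the equality axioms together with $f(x)\approx f(y)\to x\approx y$ and $f(x)\not\approx 0$. Select one negative literal in every clause other than $x\approx x$. Every resolvent is then a tautology or an instance of $x\approx x$. So this set is saturated, although all its models are infinite.

The easy half of our characterisation holds for all clause sets.

**Proposition 2.4.** A finite clause set $N$ with a finite model has a saturation under a lexicographic path order.

*Proof.* Let the model have domain $\{1,\dots,n\}$, and take new unary predicates $V_1,\dots,V_n$. Write $\neg V_{\vec\imath}(\vec x)$ for $\neg V_{i_1}(x_1)\lor\dots\lor\neg V_{i_k}(x_k)$. Let $S$ consist of the clauses

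1. $V_1(x)\lor\dots\lor V_n(x)$;
2. $\neg V_i(x)\lor\neg V_j(x)$ for $i<j$;
3. $\neg V_{\vec\imath}(\vec x)\lor\pm V_j(f(\vec x))$, with positive sign exactly if $f(\vec\imath)=j$ in the model;
4. $\neg V_{\vec\imath}(\vec x)\lor\pm P(\vec x)$, with positive sign exactly if $P(\vec\imath)$ holds in the model.

In a model of $S$, the $V_i$ partition the domain. The map sending an element to its index commutes with the functions and preserves and reflects the predicates of $N$. Hence $S\models N$.

Select nothing. Put the function symbols above the predicates of $N$, and these above $V_n>\dots>V_1$. The last literal of each clause is then strictly greatest, and factoring never applies. Resolving (1) with (2) gives a tautology. Resolving (3) with (2) gives a clause of kind (3). Resolving (1) with (3) gives a clause containing the positive clause (3) for the same $f$ and $\vec\imath$. Any other resolution involves two different tuples $\vec\imath$, so its conclusion contains an instance of (2). ∎

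### 2.4 Proof Machinery – Schedules and Runs

Fix a saturation $S$ of $N$. Up to renaming, there are finitely many ways to unify clauses of $S$ as the two rules prescribe, if we ignore the ordering conditions. Let $K$ be the finite set of pairs $(A,A')$ such that $A\succ A'$ and both atoms occur in one such unified premise.

We write $A\to A'$, and call $A'$ a *successor* of $A$, if $(A,A')$ is an instance of a pair in $K$. By stability, this implies $A\succ A'$.

**Definition 2.5 (Schedule, run).** A *schedule* is a finite, linearly ordered set $X$ of atoms in which $A'$ precedes $A$ whenever $A,A'\in X$ and $A\to A'$. Its *run* assigns truth values along this order. An atom $A$ is true exactly if some clause of $S$ without selected literals has an instance $C\lor A$ such that the atoms of $C$ lie in $X$ and precede $A$, and $C$ is false. We say that this instance *produces* $A$.

The atoms of a schedule may contain variables, which the run treats as constants. The set $X$ need not be closed under successors, and this is what we shall exploit.

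**Lemma 2.6.** The run of a schedule $X$ satisfies every instance of $S$ whose atoms lie in $X$.

*Proof.* Order literals along the schedule, with $\neg A$ directly after $A$, and order clauses by the multiset extension. Suppose that $C\theta$ is a least false instance with atoms in $X$.

First assume that $C$ has selected literals, or that it has none and a greatest literal of $C\theta$ is negative. Write $C=\neg B_1\lor\dots\lor\neg B_n\lor D$, where the $\neg B_i$ are the selected literals or that one greatest literal. Each $B_i\theta$ is true. After renaming apart and extending $\theta$, it is produced by an instance $(C_i\lor A_i)\theta$.

These premises unify, and the ordering conditions hold. Indeed, the atoms of $C_i\theta$ differ from $A_i\theta$, so a violation would be given by a pair in $K$. Such a pair would place a literal of $C_i\theta$ after $A_i\theta$ or, in the unselected case, a literal of $D\theta$ after $\neg B_1\theta$. Both are impossible. The conclusion has the instance $(C_1\lor\dots\lor C_n\lor D)\theta$, which is false and smaller than $C\theta$.

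Otherwise nothing is selected and the greatest literal of $C\theta$ is positive. It is not produced, so it occurs twice. Factoring applies by the same reasoning, and again the conclusion has a smaller false instance.

In either case the conclusion is not a tautology. It therefore contains an instance of $S$, which contradicts minimality. ∎

Each proof below uses a finite set $N_0\supseteq N$ of consequences of $N$. Apply Theorem 2.1(b) to each of its clauses. Let $d\geq1$ bound the depth of all atoms in the resulting instances and in $N_0$, $S$ and $K$. Let $\ell\ge 1$ bound the length of the clauses of $S$.

A *cell* is a finite set $T$ of terms. We write $\mathrm{At}(T)$ for the finite set obtained from the atoms of depth at most $d$ by replacing all variables with members of $T$. Lemma 2.6 and the choice of $d$ give the following.

**Corollary 2.7.** If a schedule contains $\mathrm{At}(T)$, then its run satisfies every instance of $N_0$ whose variables are replaced by members of $T$.

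Finally, finitely many new atoms can be *appended* to a schedule $X$ provided none of them is a successor of an atom of $X$. We list them in any order extending $\prec$. Appending does not change the run on $X$.

## 3 Saturations under Variable-Respecting Orderings

Throughout this section, $\succ$ respects variables. A ground atom then has finitely many successors, all ground and deeper by at most $d$. By König's Lemma, only finitely many atoms are reachable from it.

We first isolate an abstract property of runs and then apply it to TGDs and to equality.

### 3.1 An Abstract Property of Distant Terms

**Example 3.1.** Suppose $N$ says that $\mathsf T$ is a strict order with $\mathsf T(x,f(x))$. Take $u=f^i(0)$ and $v=f^j(0)$, with $i$ and $j$ far apart. We can schedule the atoms near single terms first, then the atoms about $u$ and $v$, and only afterwards the atoms that show which of the two terms is smaller. The run must decide $\mathsf T(u,v)$ from a bounded amount of information about each term. By Corollary 2.7, it must nevertheless decide correctly.

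To make this precise, fix a context $g$ and a number $w\ge1$. Given a finite set $B$ of ground terms, call an atom *thin* if it lies in $\mathrm{At}(\{g^i(s),\dots,g^{i+w}(s)\})$ for some $s\in B$ and $i\ge0$.

**Proposition 3.2.** There are numbers $\Delta$ and $q$, depending only on $S,d,g,w$, with the following property.

Let $B$ be a finite set of ground terms and $V_0$ a finite set of ground atoms, all of depth at most $e$. Let $\mathcal T=\{g^i(s)\mid s\in B,\ i\le J\}$ for some $J$. Call $u,v\in\mathcal T$ *distant* if their depths exceed $e+\Delta$ and differ by more than $\Delta$. Then there exist

- a schedule $V$ consisting of $V_0$ and some thin atoms,
- a colouring of $\mathcal T$ with $q$ colours, and
- for each distant pair, a schedule $V(u,v)$ obtained by appending to $V$ the missing atoms of $\mathrm{At}(\{u,v\})$,

such that the following hold.

(a) Every thin successor of an atom of $V(u,v)$ lies in $V$.

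(b) Let $(u,v)$ and $(u,v')$ be distant, let $v,v'$ have the same colour, and let $P$ be a binary predicate. Then $P(u,v)$ is true in $V(u,v)$ if and only if $P(u,v')$ is true in $V(u,v')$.

*Proof.* Start with $V_0$, the thin atoms with $i\le J$, and the thin successors of all atoms in $\mathrm{At}(\{u,v\})$ for $u,v\in\mathcal T$. Close this set under thin successors. The result $V$ is finite, and we order it by any extension of $\prec$. This ensures (a).

Let $Y$ be the set of atoms in $\mathrm{At}(\{g^d(x),g^d(y)\})$ that contain both $x$ and $y$. Let $W$ be the set of their subterms, and let $p$ be $d$ plus the greatest depth in $Y$.

**Claim 1.** There is $\gamma\ge p$, depending only on $d,g,w$, such that the following holds for each atom of $V$ and each successor of one. If some $p$-subterm has depth $k>e+\gamma$, then every $p$-subterm has depth at most $\gamma$ or within $\gamma$ of $k$.

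*Subproof.* The atoms of $V_0$, the thin atoms with $i<p+d$, and their successors have depth at most $e$ plus a constant.

Any other thin atom has the form $A_0[t/x]$ with $t=g^{i-p-d}(s)$, where $A_0$ has bounded depth and $x$ is not a $(p+d)$-subterm of $A_0$. A successor is assembled from $d$-subterms of this atom. It therefore has the form $A_1[t/x]$, where $A_1$ has bounded depth and $x$ is not a $p$-subterm of $A_1$. In both cases, a $p$-subterm either has bounded depth or is deeper than $t$ by a bounded amount. ∎

Call a ground term *small* if its depth is at most $\gamma$, and put $\Delta=(\ell+5)\gamma$. For a distant pair, write $u=g^d(u_0)$ and $v=g^d(v_0)$, and let $\sigma=[u_0/x,v_0/y]$. The depths of $u_0$ and $v_0$ exceed $e+(\ell+4)\gamma$ and differ by more than $(\ell+4)\gamma$.

**Claim 2.** The substitution $\sigma$ is injective on $W$. Moreover, suppose $A\theta=E\sigma$, where $A$ has depth at most $d$ and $E\in Y$. Then each variable $z$ of $A$ satisfies $z\theta=(z\mu)\sigma$ for a unique $z\mu\in W$, and $A\mu=E$.

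*Subproof.* Suppose two different members of $W$ have the same image. At a topmost difference, one has a variable, say $x$, and the other has a term $t\neq x$ with $t\sigma=u_0$. If $t$ contains $x$, then $t\sigma$ is too deep. If $t$ is ground, it is too shallow. If $t$ contains only $y$, the depth of $t\sigma$ is within $p$ of that of $v_0$. Each case is impossible. The second statement follows because $x$ and $y$ are not $d$-subterms of $E$. ∎

Every atom of $\mathrm{At}(\{u,v\})$ is in $V$ or in $Y\sigma$. By Claim 1, no atom of $Y\sigma$ is in $V$ or is a successor of an atom of $V$. By Claim 2, $E\sigma\to E'\sigma$ implies $E\succ E'$. We thus obtain $V(u,v)$ by appending $Y\sigma$ along one fixed linear extension of $\prec$ on $Y$.

Now consider pairs $(D,\nu)$, where $D$ is a subclause of a clause of $S$, and $\nu$ maps some variables of $D$ to small terms or to members of $W$ without $x$. The *colour* of $v=g^d(v_0)$ is the set of pairs for which $D\nu[v_0/y]$ has a false instance with atoms in $V$. Other members of $\mathcal T$ are coloured arbitrarily. The number $q$ of possible colours depends only on $S,d,g,w$.

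Let $v'=g^d(v_0')$ be as in (b), and put $\sigma'=[u_0/x,v_0'/y]$. We show by induction along $Y$ that $E\sigma$ is true in $V(u,v)$ exactly if $E\sigma'$ is true in $V(u,v')$. By symmetry, it suffices to prove one direction.

Let $C\theta$ produce $E\sigma$. Split $C$ into the literals $C_{\rm new}$ whose instances have atoms in $Y\sigma$ and the remaining literals $C_{\rm old}$. By Claim 2, $\theta=\mu\sigma$ on the variables of $C_{\rm new}$. By Claim 1, if such a variable $z$ also occurs in $C_{\rm old}$, then $z\mu$ does not contain both $x$ and $y$.

Let $D$ be the least part of $C_{\rm old}$ that contains

- every literal of $C_{\rm old}$ with a variable $z$ such that $z\mu$ contains $y$, and
- every literal of $C_{\rm old}$ that shares with $D$ a variable whose $\theta$-value is not small.

Applying Claim 1 along at most $\ell$ literals, we find that every variable of $D$ has a value that is small or has depth within $(\ell+1)\gamma$ of that of $v_0$. Hence no variable $z$ of $D$ has $x$ in $z\mu$.

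Let $\nu$ agree with $\mu$ on the variables that $D$ shares with $C_{\rm new}$. Let it agree with $\theta$ on the other variables that $D$ shares with $C_{\rm old}\setminus D$; their values are small. Then $(D,\nu)$ belongs to the colour of $v$, and so to that of $v'$.

Instantiate $D$ as the colour of $v'$ provides, $C_{\rm new}$ by $\mu\sigma'$, and $C_{\rm old}\setminus D$ by $\theta$. These substitutions agree on shared variables. For $D$ this holds by the choice of $\nu$, and a variable shared by the other two parts has no $y$ in its $\mu$-value. By the inductive hypothesis, the resulting instance produces $E\sigma'$. ∎

By (a), missing thin atoms never obstruct appending to $V(u,v)$. In the applications, we only have to check the other atoms.

### 3.2 Tuple-Generating Dependencies

Let $\mathcal D=\{\mathsf A(a),\mathsf A(b),\mathsf A(c),\mathsf P(a,c),\mathsf Q(b,c)\}$, and let $\Sigma$ consist of the TGDs

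$$\begin{aligned}
\mathsf A(x)&\to\exists y\,(\mathsf F(x,y)\land\mathsf A(y)),\\
\mathsf P(x,z)\land\mathsf F(x,x')\land\mathsf F(x',x'')\land\mathsf F(z,z')&\to\mathsf P(x'',z'),\\
\mathsf Q(y,z)\land\mathsf F(y,y')\land\mathsf F(z,z')&\to\mathsf Q(y',z'),\\
\mathsf Q(y',z')\land\mathsf F(y,y')\land\mathsf F(z,z')&\to\mathsf Q(y,z),\\
\mathsf P(x,z)\land\mathsf Q(y,z)&\to\mathsf R(y,x),\\
\mathsf P(x,z)\land\mathsf R(y,x)&\to\mathsf Q(y,z),\\
\mathsf Q(y,z')\land\mathsf F(z,z')&\to\mathsf G(y).
\end{aligned}$$

Let $f$ be the Skolem function of the first rule. Write $a_n=f^n(a)$, and likewise $b_n$ and $c_n$. The chase, that is, the least Herbrand model of the Skolemised rules and $\mathcal D$, consists of three $\mathsf F$-chains of $\mathsf A$-elements and the facts
$$\mathsf P(a_{2n},c_n),\quad \mathsf Q(b_n,c_n),\quad \mathsf R(b_n,a_{2n}),\quad \mathsf G(b_{n+1})\qquad(n\geq 0).$$
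The bags $\{a_{2n},a_{2n+1},a_{2n+2},b_n,b_{n+1},c_n,c_{n+1}\}$ form a path decomposition of it. The fact $\mathsf G(b)$ is not entailed.

**Theorem 3.3.** The set $\mathrm{cl}(\mathcal D\land\Sigma\land\neg\mathsf G(b))$ has no saturation under a variable-respecting ordering.

*Proof.* Suppose it has one. Use Proposition 3.2 with $g=f(x)$, $w=2$ and $B=\{a,b\}$. Let $V_0$ be the closure under successors of $\mathrm{At}(\{a_n,b_n,c_n\mid n\le4d+2\})$.

Choose $M>e+\Delta+2d+2$ and $J=2(q+1)M$. Among $M,2M,\dots,(q+1)M$ there are $j<k$ such that $a_{2j}$ and $a_{2k}$ have the same colour. Both terms are distant from $b_j$.

For $r\in\{j,k\}$, put $\delta=r-j$. Append to $V(b_j,a_{2r})$ the missing atoms of the cells

- $\{a_{2n},a_{2n+1},a_{2n+2},c_n,c_{n+1}\}$ for $n<r$,
- $\{b_n,b_{n+1},c_{n+\delta},c_{n+\delta+1}\}$ for $n<j$,
- $\{a_{2r},b_j,c_r\}$, and
- $\{b,c_{\delta-1},c_\delta\}$ if $\delta>0$.

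This is allowed. Each missing atom is thin or contains some $c_n$ with $n>2d$. Thin atoms and atoms of $\mathrm{At}(\{b_j,a_{2r}\})$ contain $c_n$ only for $n\le d$, so their successors do so only for $n\le2d$. Finally, $V_0$ is closed under successors.

By Corollary 2.7, the run satisfies $\mathsf P(a_{2r},c_r)$. For $r=j$, it also satisfies $\mathsf Q(b_j,c_j)$, and hence $\mathsf R(b_j,a_{2j})$.

By Proposition 3.2(b), the run for $r=k$ satisfies $\mathsf R(b_j,a_{2k})$. The sixth rule gives $\mathsf Q(b_j,c_k)$, repeated use of the fourth gives $\mathsf Q(b,c_\delta)$, and the last gives $\mathsf G(b)$. But the run also satisfies $\neg\mathsf G(b)$. ∎

Next, we complete the argument of Example 3.1.

**Theorem 3.4.** Let $N$ be the clause form of $\mathsf A(a)$, the TGD $\mathsf A(x)\to\exists y\,(\mathsf T(x,y)\land\mathsf A(y))$, transitivity of $\mathsf T$, and $\forall x\,\neg\mathsf T(x,x)$. Then $N$ has no saturation under a variable-respecting ordering.

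*Proof.* Suppose it has one, and write $a_n=f^n(a)$ for the Skolem function $f$. Use Proposition 3.2 with $g=f(x)$, $w=5d$, $B=\{a\}$, $V_0=\emptyset$ and $e=0$. Put $M=3w(\Delta+1)$ and $J=(2q+2)M$.

Let $i<j\le J$ be positive multiples of $M$. We show that $\mathsf T(a_i,a_j)$ is true in both $V(a_i,a_j)$ and $V(a_j,a_i)$. Append the missing thin atoms up to index $j$, and the missing atoms of the cells $\{a_i,a_n,a_{n+w}\}$ for $n=i+w,i+2w,\dots,j-w$.

A missing atom that is not thin has $d$-subterms $a_i$ and $a_n$ for some $n$ with $i+2w\le n\le j-w$. In a successor of a thin atom, the depths of $d$-subterms are at most $2d$ or lie in an interval of length $w+4d<2w$. In a successor of an atom of $\mathrm{At}(\{a_i,a_j\})$, they are at most $2d$ or lie within $2d$ of $i$ or $j$. So appending is allowed.

The thin cells give $\mathsf T(a_n,a_{n+w})$, and the other cells then give $\mathsf T(a_i,a_j)$. It follows in the cell $\{a_i,a_j\}$ that $\mathsf T(a_j,a_i)$ is false.

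Now choose positive even multiples $i<k\le J$ of $M$ such that $a_i$ and $a_k$ have the same colour, and put $j=i+M$. Then $\mathsf T(a_j,a_i)$ is false in $V(a_j,a_i)$, while $\mathsf T(a_j,a_k)$ is true in $V(a_j,a_k)$. This contradicts Proposition 3.2(b). ∎

### 3.3 Equality

In the presence of equality axioms, the same property yields a general statement about models.

**Theorem 3.5.** Let $N$ be a finite clause set that entails its equality axioms and has a saturation under a variable-respecting ordering. For every context $g$ over the signature of $N$, there is a model of $N$ in which $g$ has only finitely many fixed points.

*Proof.* Let $N_0$ contain $N$, the equality axioms, and $x\approx y\to g(x)\approx g(y)$. Take $\Delta$ and $q$ from Proposition 3.2 for $w=1$. We show that $N$ is consistent with the clause
$$\bigvee_{0\le i\le q}g(x_i)\not\approx x_i\ \lor\bigvee_{0\le i<j\le q}x_i\approx x_j.\tag{1}$$

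Let $B$ be any finite set of ground terms, and put $V_0=\mathrm{At}(B)$. Choose $i<J$ such that $g^i(s)$ and $g^J(t)$ are distant for all $s,t\in B$. The run of $V$ satisfies the instances of $N$ over $B$. By Theorem 2.1(a), it remains to show that it satisfies those of (1).

So let $g(s)\approx s$ and $g(t)\approx t$ be true, where $s,t\in B$ and the terms $g^J(s)$, $g^J(t)$ have the same colour. We must show that $s\approx t$ is true.

Let $r\in\{s,t\}$, $u=g^i(s)$ and $v=g^J(r)$. Choose $H>J$ such that $s^*=g^H(s)$ and $r^*=g^H(r)$ are deeper than every successor of an atom of $V(u,v)$. Append the missing atoms of the cells
$$\{g^n(s),g^{n+1}(s),s^*\},\quad\{g^n(r),g^{n+1}(r),r^*\}\quad(n<H),$$
$$\{s,r,s^*,r^*\},\quad\{u,v,s^*,r^*\}.$$
This is allowed, because each missing atom is thin or contains $s^*$ or $r^*$.

In the resulting run, upward induction gives $g^{n+1}(s)\approx g^n(s)$ for $n<H$. Downward induction then gives $g^n(s)\approx s^*$ for $n\le H$. The same holds for $r$. By the last two cells, the atoms $s\approx r$, $s^*\approx r^*$ and $u\approx v$ all have the same truth value.

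For $r=s$, we conclude that $u\approx g^J(s)$ is true in $V(u,g^J(s))$. By Proposition 3.2(b), $u\approx g^J(t)$ is true in $V(u,g^J(t))$. The case $r=t$ now shows that $s\approx t$ is true in $V$. ∎

Together with Proposition 2.4, this gives a first characterisation.

**Corollary 3.6.** Let $N$ be a finite clause set that entails its equality axioms and $g(x)\approx x$ for some context $g$ over its signature. Then $N$ has a saturation under a variable-respecting ordering if and only if it has a finite model.

**Example 3.7.** Consider the database $\{\mathsf A(a)\}$, the query $\mathsf B(a)$, and two guarded TGDs with a key:
$$\mathsf A(x)\to\exists y\,(\mathsf R(x,y)\land\mathsf A(y)\land\mathsf B(y)),\qquad \mathsf B(y)\to\exists x\,\mathsf R(x,y),$$
$$\mathsf R(x,y)\land\mathsf R(x',y)\to x\approx x'.$$
An infinite $\mathsf R$-path starting in $a$ is a countermodel. Let $f$ and $f'$ be the two Skolem functions. In every model of the clause form, $f'(f(x))$ fixes each element of $\mathsf A$. Hence $f$ maps $\mathsf A$ injectively into $\mathsf A\setminus\{a\}$, and $\mathsf A$ is infinite. By Theorem 3.5, there is no saturation under a variable-respecting ordering.

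## 4 Saturations under Arbitrary Orderings

We now drop the variable condition. The previous method then fails. If predicate symbols are compared first, for example, some atoms of every cell may have to be scheduled at the very beginning, so cells cannot be appended.

Instead, we lay out all cells in advance. For any two terms $s,t$, we add a long route of equivalences from $s\approx t$ to an equation between copies of $s$ and $t$. We then find a schedule in which the start of the route cannot influence its end.

Assume that $N$ entails its equality axioms and $\pi(x,y)\approx x$, where $\mathrm{vars}(\pi)=\{x,y\}$. Let $S$ be a saturation of $N$ under any ordering. Put $g(x)=\pi(x,0)$. Let $N_0$ contain $N$, the equality axioms, and the clauses expressing
$$\pi(x,y)\approx\pi(x,z),\qquad x\approx x'\leftrightarrow\pi(x,y)\approx\pi(x',z),\qquad x\approx x'\leftrightarrow g(x)\approx g(x').$$
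In particular, $d$ exceeds the depth of $\pi$.

Put $\kappa=2\ell+2$, and let $U$ be the number of atoms of depth at most $d$ in $2\kappa$ fixed variables. We use the constants
$$H=2d(U+2),\qquad h=H+2d\ell,\qquad R=(3\kappa+1)(h+2)U,\qquad m=R\ell+1.$$

### 4.1 Strips

**Definition 4.1 (Strip).** Let $s,t$ be ground terms, and let $\alpha_0,\dots,\alpha_m,\beta_0,\dots,\beta_m$ be new variables, called *parameters*. The terms $z_n=\pi(s,\alpha_n)$ and $z_n'=\pi(t,\beta_n)$ are called *blocks*. An *$(s,t)$-strip* consists of the atoms of the following cells, for $n<m$:

- the *bottom cells* $\{s,\alpha_n,\alpha_{n+1}\}$, $\{t,\beta_n,\beta_{n+1}\}$ and $\{s,t,\alpha_0,\beta_0\}$;
- for $0\le i\le h$, the images under $g^i$ of $\{z_n,z_{n+1}\}$, $\{z_n',z_{n+1}'\}$ and $\{z_0,z_0'\}$;
- the *top cells*, which are the images under $g^h$ of $\{z_n,z_{n+1},z_n',z_{n+1}'\}$.

Its *final atom* is $g^h(z_m)\approx g^h(z_m')$.

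**Lemma 4.2.** In the run of a schedule containing an $(s,t)$-strip, the final atom has the same value as $s\approx t$.

*Proof.* We use Corollary 2.7. The bottom cells give $z_n\approx z_{n+1}$ and $z'_n\approx z'_{n+1}$, and they make $z_0\approx z_0'$ equivalent to $s\approx t$. The cells of the second kind preserve these truth values under $g,g^2,\dots,g^h$. The top cells then make all the atoms $g^h(z_n)\approx g^h(z_n')$ equivalent. ∎

Fix a finite set $B$ of ground terms. A *batch* consists of one $(s,t)$-strip for each $(s,t)\in B^2$. Let $X$ consist of $\mathrm{At}(B)$ and a number of batches to be chosen later. Different strips use different parameters. Every ground atom of $X$ lies in $\mathrm{At}(B)$, and every other atom lies in exactly one strip.

The *height* of a non-ground term or atom is the least distance from its root to a parameter. The *column* of a non-ground atom is the least index of its parameters. Two atoms are *linked* if they have a common non-ground $d$-subterm.

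**Lemma 4.3.** Linked atoms of $X$ lie in the same strip. Their columns differ by at most $1$ and their heights by at most $2d$.

*Proof.* Linked atoms share a parameter, and the indices within a cell differ by at most $1$. For the heights, it suffices to show that a non-ground $d$-subterm $u$ of $A$ has height within $d$ of that of $A$.

Clearly the height of $A$ exceeds that of $u$ by at most $d$. If $A$ comes from a bottom cell, then $u$ has height at most $d$. Otherwise $A$ comes from a cell of terms $g^i(z)$ with $z$ a block. These terms all have the same height, which is at most that of $A$. Within distance $d$ of its root, $u$ has a parameter or a term $g^{i'}(z)$ with $i'\le i$. This gives the other inequality. ∎

### 4.2 A Uniform Schedule

We want corresponding atoms of different strips to be scheduled together, at least when they are far from the bottom cells.

Call a non-ground atom *high* if its height exceeds $2d$, and *upper* if its height is at least $H$. In a high atom, every parameter lies in a block, and no block is a $d$-subterm. All blocks have the same height $\eta$. They can be recognised as the maximal non-ground subterms of height at most $\eta$.

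Fix variables $\bar\alpha_j,\bar\beta_j,\xi_j,\zeta_j$ for $j<\kappa$, common to all strips. For $A\in X$, we define the following.

- $\bar A$ is obtained by replacing $\alpha_n$ with $\bar\alpha_{n\bmod\kappa}$ and $\beta_n$ with $\bar\beta_{n\bmod\kappa}$.
- If $A$ is high, $\hat A$ is obtained by replacing the blocks $z_n$ with $\xi_{n\bmod\kappa}$ and $z_n'$ with $\zeta_{n\bmod\kappa}$.
- The *type* of $A$ is $\hat A$ if $A$ is upper, and $\bar A$ otherwise.

The type determines the height and, for a high atom, also $\hat A$. The types of upper atoms do not mention $s$ or $t$.

After reducing indices modulo $\kappa$, a strip has at most $(3\kappa+1)(h+2)$ cells, each with at most $U$ atoms. So at most $R$ types occur in one strip.

**Lemma 4.4.** The graph on types that has an edge from the type of $A$ to the type of $A'$ whenever $A,A'\in X$ and $A\to A'$ is acyclic.

*Proof.* Let $A\to A'$ be an instance of a pair in $K$. We make three observations.

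1. We have $\bar A\succ\bar A'$, by stability.
2. If both atoms are high, then $\hat A\succ\hat A'$. Indeed, the blocks lie inside the values of the variables of the pair, and we can replace them there.
3. If $A'$ is high and not linked with $A$, then $\bar A\succ\hat A'\rho$ for every substitution $\rho$. Indeed, the variables common to both sides of the pair have ground values, so the blocks of $A'$ can be changed without changing $A$.

**Claim 1.** Suppose a path starts in a type that is not high, continues through high types, and ends in an upper type. Then its edges cannot all be witnessed by linked atoms.

*Subproof.* Suppose they can. By Lemma 4.3, the first high type has height at most $4d$, and each edge adds at most $2d$. So the path has a subsequence of $U+1$ high types of strictly increasing heights.

Let $\rho$ substitute $g(\xi_j)$ for $\xi_j$ and $g(\zeta_j)$ for $\zeta_j$. Every $\hat A$ has the form $E\rho^i$, where $E$ is one of $U$ atoms. Two members of the subsequence therefore share $E$, and the later one has the larger exponent. Observation 2 gives $E\rho^i\succ E\rho^{i'}$ with $i<i'$. Applying $\rho^{i'-i}$ repeatedly yields an infinite descending chain, contradicting well-foundedness. ∎

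Now suppose there is a cycle, and fix a witness for each of its edges. If all its types are high, observation 2 gives a cycle in $\succ$.

Otherwise, we assign an atom to each type on the cycle so that every edge becomes a $\succ$-step. A type that is not high is assigned its $\bar A$. The same is done throughout each maximal segment of high types that contains no upper type. Observation 1 covers the edges concerned.

Consider a maximal segment of high types that does contain an upper type. By Claim 1, some edge leading into the segment or along it, no later than the edge into its first upper type, has an unlinked witness. Use $\bar A$ for the types before that edge; none of them is upper.

Let $A_1\to A_2$ witness the edge leaving the segment, and choose $\rho$ with $\hat A_1\rho=\bar A_1$. Use $\hat A\rho$ for the remaining types of the segment. The unlinked edge is a $\succ$-step by observation 3. The later edges within the segment are $\succ$-steps by observation 2 and stability, and the other edges are so by observation 1.

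We have again obtained a cycle in $\succ$, which is impossible. ∎

By Lemma 4.4, we can order the types linearly so that successors come first. Order $X$ by type, then by batch, and then arbitrarily. This is a schedule, and we consider its run from now on.

### 4.3 Comparing Strips

An instance that produces an atom may also inspect unrelated parts of $X$. We first find a batch in which this does not distinguish between atoms of the same type.

A *condition* is a pair $(D,\nu)$, where $D$ is a subclause of a clause of $S$ and $\nu$ maps some of its variables to ground subterms of atoms of $X$. It is *met at $A$* if $D\nu$ has a false instance whose atoms all precede $A$ in $X$.

The set of conditions is finite and does not depend on the number of batches. We choose more batches than there are conditions.

**Lemma 4.5.** There is a batch in which the same conditions are met at any two non-ground atoms of the same type.

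*Proof.* Once met, a condition remains met. For each condition that changes status, mark the atom directly after which it does so. Some batch has no marked non-ground atom. Its non-ground atoms of any one type are consecutive in the schedule, so no condition changes between them. ∎

Fix such a batch, and write $X_{st}$ for its $(s,t)$-strip. Up to renaming parameters, all strips are instances of one *generic strip*, which has two variables in place of $s$ and $t$. The *transcript* of a strip records, for each generic atom that contains a parameter, the truth value of its instance. The number $q$ of possible transcripts does not depend on $B$.

**Lemma 4.6.** If $X_{ss}$ and $X_{tt}$ have the same transcript, then $s\approx t$ is true.

*Proof.* List the types of the non-ground atoms of $X_{st}$ in schedule order. We prove the following by induction on $j$.

> If $A\in X_{st}$ has the $j$-th type and column greater than $j\ell$, then $A$ has the value that the common transcript gives to any generic atom of which $A$ is the instance.

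Assume that $A$ contains an $\alpha$-parameter. We compare $X_{st}$ with $X_{ss}$. If $A$ has only $\beta$-parameters, the argument is symmetric and uses $X_{tt}$.

Call a non-ground atom *left* if its column is positive and it is upper or has no $\beta$-parameter. Let $\lambda$ replace each block $\pi(t,\beta_n)$ by $\pi(s,\beta_n)$ and rename the parameters of $X_{st}$ to those of $X_{ss}$. Then $\lambda$ is a bijection between the left atoms of the two strips. It preserves types and columns, and it maps the instance of a generic atom to the instance of the same generic atom. So we must show that $A$ and $\lambda(A)$ have the same value.

**Claim 1.** Every atom reachable from $A$ by at most $\ell$ links is left and has column greater than $(j-1)\ell$. Unless it equals $A$, its type differs from that of $A$. The same holds for $\lambda(A)$ in place of $A$.

*Subproof.* Lemma 4.3 gives the bound on columns. Suppose a $\beta$-parameter occurs along the chain of links. The first atom containing one also contains an $\alpha$-parameter. Since its column is positive, it comes from a top cell and has height at least $h$. This atom and all later ones have height at least $h-2d\ell=H$, so they are upper.

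The indices of all parameters involved lie among $2\ell+2=\kappa$ consecutive numbers. Within one strip, an atom with such indices is determined by its type. ∎

Suppose $C\theta$ produces $A$. Connect two literals of $C$ if they share a variable with a non-ground value. Let $C_1$ be the connected component of the producing literal, and let $D$ be the rest of $C$.

By Claim 1, the atoms of $C_1\theta$ are left. Those other than $A$ have earlier types and columns greater than $(j-1)\ell$. By the inductive hypothesis, each has the same value as its image under $\lambda$. These images have earlier types as well, so they precede $\lambda(A)$.

The blocks changed by $\lambda$ occur only in upper atoms and are not $d$-subterms there. Applying $\lambda$ to the values of $\theta$ therefore gives a substitution $\theta'$ with $C_1\theta'=\lambda(C_1\theta)$.

Let $\nu$ be the restriction of $\theta$ to the variables common to $C_1$ and $D$. Its values are ground, so it agrees with $\theta'$. The condition $(D,\nu)$ is met at $A$, and hence at $\lambda(A)$ by Lemma 4.5. Combining the resulting instance of $D$ with $C_1\theta'$ gives an instance that produces $\lambda(A)$.

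Conversely, suppose an instance produces $\lambda(A)$. By Claim 1, the other atoms of its connected component have preimages under $\lambda$ to which the inductive hypothesis applies. The same argument with $\lambda^{-1}$ produces $A$. This completes the induction.

The final atom of $X_{st}$ has column $m>R\ell$. It therefore has the same value as the final atom of $X_{ss}$. By Lemma 4.2, $s\approx t$ has the same value as $s\approx s$, which is true. ∎

We can now put the pieces together.

**Theorem 4.7.** Let $N$ be a finite clause set that entails its equality axioms and an identity $\pi(x,y)\approx x$ with $\mathrm{vars}(\pi)=\{x,y\}$. The following are equivalent.

(a) $N$ has a saturation under some well-founded stable ordering and some selection function.

(b) $N$ has a finite model.

(c) $N$ has a saturation under a lexicographic path order, with nothing selected.

*Proof.* The proof of Proposition 2.4 shows that (b) implies (c), and (c) trivially implies (a).

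Assume (a). For every finite set $B$ of ground terms, the run constructed above satisfies the instances of $N$ over $B$, by Corollary 2.7. Among any $q+1$ members of $B$, two terms $s,t$ give $X_{ss}$ and $X_{tt}$ the same transcript. By Lemma 4.6, the run also satisfies the instances over $B$ of
$$\bigvee_{0\le i<j\le q}x_i\approx x_j.$$
The number $q$ does not depend on $B$. By Theorem 2.1(a), $N$ is consistent with this clause, so it has a model with at most $q$ elements. ∎

## 5 Comparison with GF Resolution and Superposition

We now return to the questions of Section 1.1. We first draw the consequences for logics and then compare resolution with built-in equality reasoning.

### 5.1 Tree-Like Models vs. Finite Models

Let $\iota_2$ be the valid sentence $\forall x\forall y\exists z\;z\approx x$. Its clause form contains an identity $\pi(x,y)\approx x$.

**Corollary 5.1.** For a first-order sentence $\varphi$, the following are equivalent.

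(a) $\varphi$ has a finite model.

(b) The clause form of every sentence equivalent to $\varphi$ has a saturation.

(c) $\mathrm{cl}(\varphi\land\iota_2)$ has a saturation.

*Proof.* Clause forms preserve finite satisfiability, so (a) implies (b) by Proposition 2.4. Statement (c) is a special case of (b), and it implies (a) by Theorem 4.7. ∎

A condition on the models of a sentence cannot distinguish $\varphi$ from $\varphi\land\iota_2$. If it guarantees a saturation, it must therefore imply finite satisfiability. Having a tree-like model is not such a condition, as the successor axioms of Example 2.3 show. That example also shows that the identity in Theorem 4.7 cannot be omitted.

To state the result for whole logics, call an algorithm a *resolution decision procedure* for a class $\mathcal L$ of sentences if it does the following. It maps each $\varphi\in\mathcal L$ to a finite clause set that entails $\mathrm{cl}(\varphi)$ and is satisfiable whenever $\varphi$ is. It also supplies an ordering and a selection function for which a derivation as in Section 2.3 terminates.

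**Corollary 5.2.** Let $\mathcal L$ be closed under conjunction with $\iota_2$. Then $\mathcal L$ has a resolution decision procedure if and only if it has the finite model property. For procedures with variable-respecting orderings, closure under conjunction with $\forall x\exists z\;z\approx x$ suffices.

*Proof.* A procedure yields a saturation for every satisfiable member of $\mathcal L$. Apply Theorem 4.7, or Corollary 3.6 in the second case, to the indicated conjunction.

Conversely, search in parallel for a refutation and a finite model. Return the empty clause or the saturation of Proposition 2.4, respectively. ∎

This agrees with the known procedures, because GF has the finite model property (Grädel, 1999). It also leaves the completeness arguments of Kappelmann (2019) untouched. What it limits is the extension of that approach. The saturations there are finite because of the syntactic shape of guarded clauses. Under variable-respecting orderings, a tree-like chase does not replace this shape (Theorem 3.3), and a single key with axiomatised equality can already prevent termination (Example 3.7).

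### 5.2 Resolution vs. Superposition

A preprocessor could simply remove the conjunct $\iota_2$. In the next two examples, however, the identity is an integral part of the theory.

**Example 5.3 (Pairs).** Consider
$$\mathit{fst}(\mathit{pair}(x,y))\approx x,\qquad \mathit{snd}(\mathit{pair}(x,y))\approx y,\qquad a\not\approx b.$$
Superposition (Bachmair and Ganzinger, 1994) derives only tautologies from these clauses and stops at once. All their models are infinite, since pairing is injective and there are at least two elements. By Theorem 4.7, these clauses with their equality axioms have no resolution saturation, whichever symbols, lemmas, ordering and selection function are used.

**Example 5.4 (Groups).** Let $G$ be a finitely presented group and $w$ a word in its generators. Let $N$ consist of the equality axioms, the group axioms, the relations of $G$, and $w\not\approx1$. Then $N$ entails $x\cdot(y\cdot y^{-1})\approx x$. So $N$ has a saturation exactly if $w$ is non-trivial in some finite quotient of $G$. In particular, saturations exist for all non-trivial words exactly if $G$ is residually finite.

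## 6 Conclusion

### 6.1 Related Work

The use of ordered resolution as a decision procedure was developed by Joyner (1976). For guarded logics, it is due to de Nivelle (1998) and Ganzinger and de Nivelle (1999), with extensions to query answering by Zheng and Schmidt (2020). Our question comes from Kappelmann (2019), whose approach was developed further and implemented by Benedikt et al. (2022). These works prove termination for particular clause classes.

Models have been extracted from saturated sets by, among others, Tammet (1991), who builds finite models for certain decidable classes, and Peltier (2003). Janota et al. (2026) use superposition to obtain infinite models of equational problems that have no finite ones. Theorem 4.7 identifies a class of inputs on which resolution with equality axioms can never achieve this. The closest result in spirit that we know is that of Squier (1987), who showed that some finitely presented monoids with a decidable word problem have no finite convergent presentation over any generators. We are not aware of an earlier characterisation of resolution termination that allows arbitrary auxiliary clauses and symbols.

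Several ingredients of our proofs are borrowed. A run is the model construction of Bachmair and Ganzinger (2001). Its restriction to a given set of atoms is related to the locality results of Basin and Ganzinger (2001) and to the instantiation method of Lynch and Miner (2023). Replacing the ordering by finitely many rewrite rules on atoms is an idea of Chevalier and Kourjieh (2012). Proposition 3.2 is a locality argument in the style of Gaifman (1982). Lemma 4.6 combines the rectangle argument for equality in communication complexity (Yao, 1979) with the observation, familiar from distributed computing (Linial, 1992), that boundedly many rounds carry information only a bounded distance.

### 6.2 Summary and Future Work

We set out to find the property of models that guarantees termination of ordered resolution with selection, subsumption and tautology deletion. With equality given by axioms, that property is finite satisfiability. For theories with a variable-erasing identity $\pi(x,y)\approx x$, it is also necessary, under every well-founded stable ordering. For variable-respecting orderings, we showed in addition that a tree-like chase is insufficient even without equality.

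Three questions remain open. First, we do not know whether Theorems 3.3 to 3.5 hold without the variable condition. Second, Example 2.3 leaves room for a characterisation of the saturable clause sets that have only infinite models. Third, Lemma 2.6 relies on subsumption and tautology deletion introducing no new atoms, so different methods would be needed for calculi that simplify by rewriting.

## References

Andréka, H., Németi, I. and van Benthem, J. (1998). Modal languages and bounded fragments of predicate logic. *Journal of Philosophical Logic* 27(3), 217–274.

Bachmair, L. and Ganzinger, H. (1994). Rewrite-based equational theorem proving with selection and simplification. *Journal of Logic and Computation* 4(3), 217–247.

Bachmair, L. and Ganzinger, H. (2001). Resolution theorem proving. In *Handbook of Automated Reasoning*, 19–99. Elsevier.

Basin, D. and Ganzinger, H. (2001). Automated complexity analysis based on ordered resolution. *Journal of the ACM* 48(1), 70–109.

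Benedikt, M., Buron, M., Germano, S., Kappelmann, K. and Motik, B. (2022). Rewriting the infinite chase. *Proceedings of the VLDB Endowment* 15(11).

Chevalier, Y. and Kourjieh, M. (2012). Automated synthesis of a finite complexity ordering for saturation. arXiv:1203.2809.

de Nivelle, H. (1998). A resolution decision procedure for the guarded fragment. In *CADE-15*.

Gaifman, H. (1982). On local and non-local properties. In *Proceedings of the Herbrand Symposium*. North-Holland.

Ganzinger, H. and de Nivelle, H. (1999). A superposition decision procedure for the guarded fragment with equality. In *LICS*.

Grädel, E. (1999). On the restraining power of guards. *Journal of Symbolic Logic* 64(4), 1719–1742.

Janota, M., Rawson, M. and Schulz, S. (2026). Case study: Saturations as explicit models in equational theories. arXiv:2602.16324.

Joyner, W. H. (1976). Resolution strategies as decision procedures. *Journal of the ACM* 23(3), 398–417.

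Kappelmann, K. (2019). Decision procedures for guarded logics. arXiv:1911.03679.

Linial, N. (1992). Locality in distributed graph algorithms. *SIAM Journal on Computing* 21(1), 193–201.

Lynch, C. and Miner, S. (2023). Complete trigger selection in satisfiability modulo first-order theories. arXiv:2306.09436.

Peltier, N. (2003). Model building with ordered resolution: extracting models from saturated clause sets. *Journal of Symbolic Computation* 36(1–2), 5–48.

Squier, C. C. (1987). Word problems and a homological finiteness condition for monoids. *Journal of Pure and Applied Algebra* 49, 201–217.

Tammet, T. (1991). Using resolution for deciding solvable classes and building finite models. In *Baltic Computer Science*, LNCS 502. Springer.

Yao, A. C. (1979). Some complexity questions related to distributive computing. In *STOC*.

Zheng, S. and Schmidt, R. A. (2020). Deciding the loosely guarded fragment and querying its Horn fragment using resolution. arXiv:2001.03829.
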